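# THE LEARNABILITY OF CAUSAL ATTRIBUTION WITHOUT COUNTERFACTUAL SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To attribute the outcome of a video to an action, a learner must say what another action would have produced in the same scene. Known assumptions identify this quantity. Scenes rarely repeat, however, so identification does not tell us whether any number of videos is enough. We determine when it is. For an arbitrary class of mechanisms, we find the exact limit of the distribution-free minimax error. It is the value of a partial identification problem in which scene variation that is too complex to learn acts as a hidden variable. For identified models with finitely many response types, which cover deterministic mechanisms, we also find the rate. A combinatorial *depth* $j$ gives minimax error $n^{-(1-2^{-j})}$, up to logarithms. Each of the rates $1,n^{-1/2},n^{-3/4},n^{-7/8},\ldots$ occurs, and infinite depth gives error $\widetilde O(1/n)$. With counterfactual labels, only the two ends of this scale occur. Our estimator needs neither the propensity nor the outcome regression to be learnable.

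## 1 INTRODUCTION

An agent that learns by watching must decide which actions were responsible for what it saw. Consider two switches from the examples of Anonymous (2027). The first has no effect on a door. The second toggles a lamp, so pressing it always changes the outcome. Suppose the first frame determines what the door or lamp does under each action, but through a visual cue of arbitrary complexity. A robot records many videos of one switch, pressed at random. Can it tell which kind of switch it has?

Nothing is hidden in this example, and the counterfactual is identified. Yet the robot can fail at every sample size. When the cue looks random and no scene repeats, both switches produce a fair coin independent of the action. One counterfactual label would settle the matter. On the other hand, if the toggle is replaced by a switch whose position simply sets the outcome, the robot can succeed without labels, although it still cannot predict the door. The challenge is to find what separates such cases in general.

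Three lines of work bear on this question. Identification theory describes what follows from the exact observational law (Tian & Pearl, 2000; Zhou & Sun, 2026), which a learner in a rich scene space never has. Semiparametric methods estimate averages when nuisance functions can be learned (Chernozhukov et al., 2018; Gu et al., 2026). In particular, Anonymous (2027) estimate a local average of the attribution target, given two consistent nuisance estimates whose errors have product $o_P(n^{-1/2})$. Learning theory gives necessary and sufficient conditions for prediction (Blumer et al., 1989; Alon et al., 2021), but there the training data contain the label to be predicted.

We give necessary and sufficient conditions for the attribution target of an individual video. Our main observation is that a sample can be split into a bounded number of groups that behave like single scenes with a hidden variable. The split depends on the mechanisms being compared, but there are few enough candidate splits to test them all.

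We make the following contributions:

- We find the exact limiting minimax error for every class of mechanisms, allowing hidden confounding and dependent potential outcomes (Thm. 1).
- We classify the minimax rates of identified models with finitely many response types and give an estimator that attains them (Thm. 2). Every depth occurs (Prop. 5).
- We determine what counterfactual supervision adds (Prop. 3). For a binary action and deterministic outcomes, the door and the lamp form the only obstruction that labels remove (Cor. 4).

## 2 PRELIMINARIES

We summarize a video by a *scene* $X$ and a *record* $O=(A,Y)$. The scene consists of the first frame and the other actions. It lies in a countable set $\mathcal X$, which avoids questions of measurability. The target action $A$ lies in a finite set $\mathcal A$. The potential outcomes $Y_a$ are binary, and $Y=Y_A$. We write $\mathcal O=\mathcal A\times\{0,1\}$.

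Fix a set $\mathcal Q\subseteq\mathcal O$ of records for which attribution is requested. Each $o=(a,y)\in\mathcal Q$ comes with an alternative action $a_o\ne a$. The target is that of Anonymous (2027, Eq. 1):

$$\psi(x,o)=\Pr(Y_{a_o}=1\mid X=x,\ O=o).\tag{1}$$

A *local law* $\theta$ is a joint law of $(A,(Y_a)_{a\in\mathcal A})$. Local laws form a simplex $\Theta$, with the $\ell_1$ distance. Let $p_\theta$ be the law of $O$ under $\theta$. Put $\psi_\theta(o)=\Pr_\theta(Y_{a_o}=1\mid O=o)$, with value $0$ if $p_\theta(o)=0$. A *mechanism* is a map $h:\mathcal X\to\Theta$, so that $\psi(x,o)=\psi_{h(x)}(o)$.

The learner knows a nonempty class $\mathcal H$ containing the mechanism. It sees $n\ge2$ i.i.d. videos, of which the last is the *query*. The minimax absolute error is

$$R_n=\inf_{\widehat\psi}\ \sup_{P_X,\ h\in\mathcal H}\ \mathbb E\Big[\mathbb I\{O_n\in\mathcal Q\}\,\big|\widehat\psi-\psi(X_n,O_n)\big|\Big].\tag{2}$$

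The scene law $P_X$ is arbitrary, and estimators may be randomized. Attribution is *learnable* if $R_n\to0$.

Thm. 1 needs nothing further. For rates, we take $\mathcal H$ to be the class of all mechanisms that satisfy the next two assumptions.

**Assumption 1** (Identification). Given $X$, the variables $A$ and $(Y_a)_{a\in\mathcal A}$ are mutually independent. Moreover, $\Pr(A=a\mid X)\ge\eta$ for every $a$, where $0<\eta\le1/|\mathcal A|$.

**Assumption 2** (Finitely many response types). The outcome regression $\mu(x)=(\Pr(Y_a=1\mid X=x))_{a\in\mathcal A}$ belongs to a given nonempty class $\mathcal M\subseteq\mathcal T^{\mathcal X}$. Here $\mathcal T\subset[0,1]^{\mathcal A}$ is a finite set of *types*.

**Discussion of these assumptions.** Ass. 1 implies the five identification assumptions of Anonymous (2027), with the frame as its own representation. It gives $\psi(x,o)=\mu(x)(a_o)$. The propensity is otherwise unrestricted, so the scene may confound the action. The case $\eta=1/|\mathcal A|$ is a randomized experiment. Ass. 2 limits the number of responses, but not the complexity of the rule that selects among them. With $\mathcal T=\{0,1\}^{\mathcal A}$, it covers every class in which the scene determines the potential outcomes.

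## 3 OBSTRUCTIONS

### 3.1 LIMITATIONS OF EXISTING CRITERIA

For a binary action, write a deterministic type as $Y_0Y_1$. The *inert* types are $I=\{00,11\}$, and the *active* types are $F=\{01,10\}$.

First, learning the outcome regression is not necessary. For infinite $\mathcal X$, the class $I^{\mathcal X}$ cannot be learned. Copying the observed outcome nevertheless gives perfect attribution.

Second, it is not sufficient that the effect be identified and simple. In the class $I^{\mathcal X}\cup F^{\mathcal X}$, the action matters either nowhere or everywhere. This is the example of Sec. 1, and $R_n=1/2$ for every $n$. The difficulty comes from two kinds of complexity on the *same* scenes.

### 3.2 CONSTRUCTION OF THE OBSTRUCTIONS

**Dimension.** Let $\Sigma$ be finite and $\mathcal F\subseteq\Sigma^{\mathcal X}$ be nonempty. A sequence $x_1,\ldots,x_m$, with repeats allowed, is *shattered with* a nonempty set $B\subseteq\Sigma$ if every element of $B^m$ equals $(f(x_1),\ldots,f(x_m))$ for some $f\in\mathcal F$. We write $\dim(B_1,\ldots,B_r)$ for the supremum of the lengths of sequences that are shattered with each of $B_1,\ldots,B_r$. Under Ass. 2, dimensions refer to $\mathcal F=\mathcal M$.

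**Twin families.** For general $\mathcal H$, a sequence is *$\gamma$-shattered with* $B\subseteq\Theta$ if, for every $b\in B^m$, some $h\in\mathcal H$ satisfies $\|h(x_i)-b_i\|_1\le\gamma$ for all $i$. Probability measures $\nu_1,\ldots,\nu_r$ on $\Theta$, with $r\ge1$, form a *twin family* if:

1. for all $m$ and $\gamma>0$, one sequence of length $m$ is $\gamma$-shattered with the support of each $\nu_k$;
2. the record law $p_{\nu_k}=\int p_\theta\,d\nu_k(\theta)$ is the same for all $k$.

Each $\nu_k$ describes a single scene at which $\theta$ is a hidden variable. Condition 2 makes these descriptions observationally equivalent. Condition 1 lets $\mathcal H$ imitate all of them by visible variation.

**Depth.** Now suppose Ass. 1–2 hold. For $o=(a,y)$, let $e_t(o)$ be $t(a)$ if $y=1$ and $1-t(a)$ otherwise. Type $t$ *allows* $o$ if $e_t(o)>0$. Types $t,t'$ *conflict* if both allow some $o\in\mathcal Q$ with $t(a_o)\ne t'(a_o)$.

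A *population* on $B\subseteq\mathcal T$ is a map $\xi:B\times\mathcal A\to[0,\infty)$ with $\xi(t,a)\ge\eta\,\xi(t)$, where $\xi(t)=\sum_a\xi(t,a)$. Its record masses are $p_\xi(a,y)=\sum_t\xi(t,a)e_t(a,y)$.

Given nonempty sets $B,B'\subseteq\mathcal T$, start from $U_0=\emptyset$ and define, for $l=0,1,\ldots$:

- $\mathcal C_l$ is the cone of pairs of populations $(\xi,\xi')$ on $(B,B')$ with $p_\xi=p_{\xi'}$ outside $U_l$.
- $B_l\subseteq B$ and $B_l'\subseteq B'$ are the types that receive positive mass, under $\xi$ and $\xi'$ respectively, in some element of $\mathcal C_l$.
- $U_{l+1}$ is the set of records allowed by some type in $B_l\cup B'_l$.

By induction, these sets increase with $l$. They stabilize after at most $|\mathcal O|$ steps and can be found by linear programming. The *depth* of $(B,B')$ is the least $l$ at which a type in $B_l$ conflicts with a type in $B'_l$. The *depth of $\mathcal M$* is the least depth of a pair of infinite dimension. An empty minimum is $\infty$.

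## 4 METHODOLOGY

Sec. 4.1 shows that twin families account for all error that persists with unlimited data. Sec. 4.2 shows that depth sets the rate. Sec. 4.3 compares this with supervised learning.

### 4.1 THE EXACT LIMIT

A rule $\delta\in[0,1]^{\mathcal O}$ answers from the record alone. Define

$$L(\theta,\delta)=\sum_{o\in\mathcal Q}p_\theta(o)\,|\delta(o)-\psi_\theta(o)|,\qquad W(\nu_1,\ldots,\nu_r)=\min_\delta\frac1r\sum_{k=1}^r\int L(\theta,\delta)\,d\nu_k(\theta).\tag{3}$$

**Theorem 1** (Exact limiting error). *Let $\mathcal H$ be any class of mechanisms, and let $R^*$ be the supremum of $W$ over its twin families. Then*

$$R_n\ge R^*\ \text{ for every } n,\qquad \lim_{n\to\infty}R_n=R^*.$$

*In particular, attribution is learnable if and only if every twin family has $W=0$.*

The proof is in Sec. C. Classical failures of identification appear as twin families of point masses, on a sequence that repeats one scene. The other twin families are failures caused by complexity. The upper bound shows that there is no third source of persistent error, however irregular the class.

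### 4.2 RATE-OPTIMAL ESTIMATOR

For $j\in\{1,2,\ldots,\infty\}$, let $D_j$ be the largest dimension of a pair of depth less than $j$. Set $D_j=0$ if there is no such pair. Our estimator fits the record counts on a family of groups that depends only on the scenes and on $\mathcal M$.

**Algorithm 1** (for a given $j$ with $D_j<\infty$).

1. Swap the query with a uniformly chosen video, possibly itself.
2. Form the family $\mathcal G$ of Lemma 8 for $\mathcal F=\mathcal M$, $r=2$ and $D=D_j$. Put $s=\log(2n|\mathcal O||\mathcal G|)$.
3. Find $\widehat\mu\in\mathcal M$ and action laws $\widehat\pi_1,\ldots,\widehat\pi_n\ge\eta$ such that each $\widehat\mu(X_i)$ allows $O_i$ and, for all $G\in\mathcal G$ and $o=(a,y)$,
$$\bigg|\sqrt{\#\{i\in G:O_i=o\}}-\sqrt{\textstyle\sum_{i\in G}\widehat\pi_i(a)\,e_{\widehat\mu(X_i)}(o)}\bigg|\le\sqrt s.\tag{4}$$
4. For the query $(x,o)$, return $\widehat\mu(x)(a_o)$. Return $0$ if step 3 has no solution.

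**Theorem 2** (Classification of rates). *Suppose Ass. 1–2 hold. There are $c,C>0$, depending only on $\mathcal A$, $\mathcal T$ and $\eta$, with the following properties.*

*(a) If $1\le j\le\infty$ and $D_j<\infty$, the error of Alg. 1 is at most*
$$C\left(\frac{(D_j+1)\log^2n}{n}\right)^{1-2^{-j}}.$$

*(b) If a pair of finite depth $j\ge0$ has dimension at least $n^2$, then $R_n\ge c\,n^{-(1-2^{-j})}$.*

*Consequently, attribution is learnable if and only if $\mathcal M$ has positive depth. A class of finite depth $j$ has*
$$R_n=\widetilde\Theta\big(n^{-(1-2^{-j})}\big),$$
*and a class of infinite depth has $R_n=O(\log^2n/n)$.*

The proof is in Sec. D. The exponents have a direct meaning. A record of frequency $\varepsilon$ has sampling noise $\sqrt{\varepsilon/n}$. Common records can therefore conceal types of frequency $n^{-1/2}$. Those types produce new records, whose noise conceals types of frequency $n^{-3/4}$, and so on. Depth counts the steps before a concealed type changes the answer.

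The fit $\widehat\mu$ may be useless for predicting new videos. It interpolates the query's own outcome, and it only has to avoid conflict with the true type.

### 4.3 THE VALUE OF COUNTERFACTUAL SUPERVISION

Let $R_n^{\rm lab}$ be the error in Eq. (2) when the learner also sees $\mu(X_i)$ for every $i<n$. Let $D_{\rm lab}$ be the largest value of $\dim(\{t,t'\})$ over conflicting types $t,t'$, or $0$ if no types conflict.

**Proposition 3** (Supervised attribution). *Suppose Ass. 1–2 hold. If $D_{\rm lab}<\infty$, then $R_n^{\rm lab}\le CD_{\rm lab}\log n/n$. Otherwise $R_n^{\rm lab}\ge c$ for every $n$.*

The proof, in Sec. E.1, is a standard argument for partial concept classes. It shows that all intermediate rates in Thm. 2 are due to the missing labels.

## 5 EXAMPLES

Throughout this section, $\mathcal X$ is infinite.

### 5.1 A BINARY ACTION WITH DETERMINISTIC OUTCOMES

**Corollary 4** (The door and the lamp). *Suppose Ass. 1–2 hold with $\mathcal A=\{0,1\}$, $\mathcal T=I\cup F$ and $\mathcal Q=\mathcal O$. Put $D=\max\{D_{\rm lab},\dim(I,F)\}$. If $D<\infty$, then $R_n\le C(D+1)\log^2n/n$. Otherwise $R_n\ge1/4$ for every $n$.*

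The proof is in Sec. E.2. A class that is learnable with labels thus needs them exactly when $\dim(I,F)=\infty$. Under monotonicity, type $10$ is absent, so this never happens.

For instance, let the type be $01$ on an unknown region from a class of VC dimension $d$. Elsewhere, let it be an arbitrary inert type. Then $D\le d$. The error is $\widetilde O((d+1)/n)$, although the propensity is restricted only by overlap and the outcome outside the region is unrestricted.

### 5.2 EVERY RATE OCCURS

**Proposition 5** (Sharpness). *For all integers $j,D\ge1$, there is a class of deterministic mechanisms with $2j+2$ uniformly randomized actions that has depth $j$, satisfies $D_j\le D$ and $D_{\rm lab}\le D$, and has*
$$R_n\ge c_j\,(D/n)^{1-2^{-j}}\qquad\text{for all }n\ge D.$$

The proof is in Sec. E.3. For finite $j$, the bound of Thm. 2(a) is therefore optimal in both $n$ and $D_j$, up to logarithms.

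### 5.3 A SENSITIVITY THRESHOLD WITHOUT HIDDEN CONFOUNDING

Let $\mathcal A=\{0,1\}$ and $\mathcal Q=\mathcal O$. Let $\mathcal H$ consist of all deterministic inert mechanisms with propensities in $[\eta,1-\eta]$, together with one effective mechanism. In the latter, $A,Y_0,Y_1$ are independent at every scene, with means $1/2$, $1-q$ and $q\ge1/2$. Every member of $\mathcal H$ satisfies Ass. 1.

**Proposition 6** (An exact threshold). *For this class,*
$$\lim_{n\to\infty}R_n=\begin{cases}\tfrac12\{q^2+(1-q)^2\},&q\le1-\eta,\\[2pt]0,&q>1-\eta.\end{cases}$$

The proof is in Sec. E.4. The effect must be too strong for confounding to explain, as in Cornfield et al. (1959). Here the confounder is fully observed.

## 6 CONCLUSION

We have characterized when the attribution of an individual video can be learned without counterfactual labels. Twin families give the exact limiting error for every class of mechanisms. In identified models with finitely many response types, depth gives the minimax rate. Neither criterion requires the nuisance functions to be learnable.

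## 7 LIMITATIONS AND FUTURE WORK

Our results concern the worst scene distribution and assume that the class contains the true mechanism. A particular environment may be easier. The estimators are not computationally efficient in general, and our constants grow quickly with the number of types. We leave open the exact logarithmic factors, rates for continuous families of types, and the use of frames recorded after the action.

## A RELATED WORK

**Attribution and causal learning.** Zhou & Sun (2026) give sharp attribution bounds in finite structural models with a known observational law. Balestriero et al. (2026) compute the minimax error for two observationally equivalent models. Our lower bounds apply even when the target is identified. They use a device of Robins & Ritov (1997), in which a random rough function of an observed covariate imitates a hidden variable. Thm. 1 shows that this device yields the exact limit for every class. Wei et al. (2025) give sufficient conditions for causal learnability in terms of identification strength, target complexity and nuisance complexity. Gu et al. (2026) estimate low dimensional targets when only one nuisance is learnable. To our knowledge, neither a characterization for the individual target nor the rates in Thm. 2 were known.

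**Proof techniques.** Lemma 7 is due to Alon et al. (2021) for two symbols and to Gao et al. (2023) in general, after Huang & Ye (2009). Our dimension extends the mutual VC dimension of Hu & Peale (2023), and Lemma 8 extends their use of agreement classes. Fitting counts on a family of groups follows Yatracos (1985) and Hébert-Johnson et al. (2018). The recursion that defines depth resembles facial reduction (Borwein & Wolkowicz, 1981), where exponents $2^{-j}$ occur in error bounds (Sturm, 2000). Bartók et al. (2014) classify rates under indirect feedback for the different problem of partial monitoring.

## B PARTITION LEMMAS

Write $[n]=\{1,\ldots,n\}$. Logarithms are natural.

**Lemma 7** (Excluding one symbol). *Let $\mathcal F\subseteq\Sigma^n$ be nonempty, and let $B\subseteq\Sigma$ have $k\ge1$ elements. Suppose $B^J\subseteq\mathcal F|_J$ implies $|J|\le D$. Then we can assign to each $f\in\mathcal F$ a vector $g\in B^n$ such that $E=\{i:f_i=g_i\}$ has size at most $kD\log(n+1)$, and $g_i$ depends on $f$ only through $E\cap[i-1]$.*

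*Proof.* If $k=1$, the constant vector works, because $E$ itself is shattered. Let $k\ge2$. For $\mathcal E\subseteq\mathcal F$, let $\sigma(\mathcal E)$ count the sets $J$ with $B^J\subseteq\mathcal E|_J$. Then $\sigma(\mathcal F)\le(n+1)^D$, and $\sigma(\mathcal E)\ge1$ exactly when $\mathcal E\ne\emptyset$. Let $\mathcal E_{i,b}$ be the subclass with value $b$ at $i$. We claim

$$\sum_{b\in B}\sigma(\mathcal E_{i,b})\le(k-1)\,\sigma(\mathcal E).\tag{5}$$

No subclass shatters a set containing $i$. A set $J\not\ni i$ that some subclass shatters is shattered by $\mathcal E$. If all $k$ subclasses shatter it, then $\mathcal E$ also shatters $J\cup\{i\}$. Since $k\le2(k-1)$, Eq. (5) follows.

Start from $\mathcal E=\mathcal F$. For $i=1,\ldots,n$, let $g_i$ minimize $\sigma(\mathcal E_{i,b})$ over $b\in B$, with fixed tie breaking. If $f_i=g_i$, replace $\mathcal E$ by $\mathcal E_{i,g_i}$. The current class always contains $f$, and each replacement multiplies $\sigma$ by at most $1-1/k$. This bounds $|E|$. The procedure can be replayed from $E$. □

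**Lemma 8** (Few partitions suffice). *Fix a nonempty $\mathcal F\subseteq\Sigma^{\mathcal X}$, scenes $x_1,\ldots,x_n$, and integers $r\ge1$ and $D\ge0$. There are $C=C(|\Sigma|,r)$ and a nonempty family $\mathcal G$ of subsets of $[n]$, with $\log|\mathcal G|\le C(D+1)\log^2n$, such that the following holds.*

*For any $f_1,\ldots,f_r\in\mathcal F$, the set $[n]$ splits into at most $CD\log n$ exceptional indices and at most $C$ nonempty groups from $\mathcal G$. Each group $G$ satisfies*
$$\dim\big(f_1(G),\ldots,f_r(G)\big)>D,\qquad f_k(G):=\{f_k(x_i):i\in G\}.$$

*Proof.* View $(f_1,\ldots,f_r)$ as a vector $f\in(\Sigma^r)^n$ in the product class. Call a nonempty $S\subseteq\Sigma^r$ *small* if the tuple of its $r$ coordinate projections has dimension at most $D$. If the product class shatters an index set with $S$, then $\mathcal F$ shatters it with each projection. Hence Lemma 7 applies to every small $S$. It gives $g^S\in S^n$ and a set $E^S$.

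Declare the indices in $\bigcup_SE^S$ exceptional. Group the others by the value of $(g_i^S)_{S\text{ small}}$. There are at most $C$ groups, and they are determined by the sets $E^S$. These sets can be chosen in at most $(n+1)^{CD\log n}$ ways. Let $\mathcal G$ consist of $[n]$ and all groups that arise.

For a group $G$, let $S$ be the set of values of $f$ on $G$. Suppose $S$ is small. Then $g^S$ is constant on $G$, with a value in $S$. The vector $f$ takes this value at some $i\in G$, so $i\in E^S$. This is a contradiction. □

**From the sample to the query.** Suppose a rule produces answers for all $n$ videos. Swap the query with a uniformly chosen video, apply the rule, and report the answer at that position. The swapped sample is i.i.d. and independent of the position. The error in Eq. (2) therefore equals the expected average error over the sample. All upper bounds below control this average, conditionally on the scenes.

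## C PROOF OF THM. 1

We have $L(\theta,\delta)=\sum_{o\in\mathcal Q}\big|\mathbb E_\theta[\mathbb I\{O=o\}(\delta(o)-Y_{a_o})]\big|$. Thus $L\in[0,1]$ is 1-Lipschitz in $\theta$ for the $\ell_1$ norm and in $\delta$ for the maximum norm. As $\Theta$ is compact, $W$ is weakly continuous for each $r$.

### C.1 LOWER BOUND

Fix $n$ and a twin family. Take a sequence $x_1,\ldots,x_m$ that is $\gamma$-shattered with every support. Draw $k$ uniformly from $[r]$, and draw $b_1,\ldots,b_m$ i.i.d. from $\nu_k$. Round each $b_i$ to a finite $\gamma$-net of the support, and choose a mechanism for the rounded pattern. This gives a finitely valued random $h\in\mathcal H$ with $\|h(x_i)-b_i\|_1\le2\gamma$.

Let each video choose a position in $[m]$ uniformly and show the scene there. With probability at least $1-n^2/m$, the positions are distinct. Condition on such positions.

Replacing $h(x_i)$ by $b_i$ changes the law of the first $n-1$ records by at most $n\gamma$ in total variation. It changes $L$ by at most $2\gamma$. After this replacement, those records are i.i.d. from the common record law. They are independent of $k$ and of the local law at the query. Viewed as a function of $O_n$, the estimate is then a random rule $\delta$ independent of both. Clipping it to $[0,1]$ only helps, so its error is at least $W$. Hence

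$$R_n\ge W(\nu_1,\ldots,\nu_r)-n^2/m-(n+2)\gamma.$$

Let $m\to\infty$ and $\gamma\to0$.

### C.2 UPPER BOUND

Fix $\varepsilon>0$ and an integer $r\ge\varepsilon^{-2}$.

**Step 1 (discretization).** For each $\gamma>0$, fix a finite partition of $\Theta$ into cells of diameter at most $\gamma$. Replacing $h(x)$ by its cell gives a class $\mathcal H_\gamma$ over a finite alphabet. Call finitely supported $\nu_1,\ldots,\nu_r$ a *$\gamma$-family* if $\|p_{\nu_k}-p_{\nu_1}\|_\infty\le\gamma$ for all $k$, and the $r$ sets of cells that they charge have infinite dimension for $\mathcal H_\gamma$.

We claim that, for some $\gamma$, every $\gamma$-family has $W\le R^*+\varepsilon$. Otherwise, take counterexamples with $\gamma\to0$ that converge weakly to $(\nu_1,\ldots,\nu_r)$. The limit has equal record laws and $W\ge R^*+\varepsilon$.

Fix $\gamma'>0$. Cover the support of each $\nu_k$ by finitely many open balls of radius $\gamma'/2$ centred in that support. The approximating measures eventually charge every ball. Each point of the support is then within $\gamma'$ of an atom of the corresponding measure. A sequence shattered with the charged cells is therefore $(\gamma'+\gamma)$-shattered with each support. So the limit is a twin family, contradicting the definition of $R^*$. Fix $\gamma$ as claimed.

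**Step 2 (a confidence set).** There are finitely many $r$-tuples of sets of cells. Let $D$ bound all their finite dimensions. Apply Lemma 8 to $\mathcal H_\gamma$, obtaining $\log|\mathcal G|=O(\log^2n)$. Here and below, implied constants do not depend on the scenes or the true mechanism.

Let $\Delta$ be a finite $\varepsilon$-net of $[0,1]^{\mathcal O}$. Put
$$\ell_i(h,u)=\mathbb I\{O_i\in\mathcal Q\}\,|u-\psi_{h(X_i)}(O_i)|.$$
Call $h\in\mathcal H$ *plausible* if, for all $G\in\mathcal G$, $o\in\mathcal O$ and $\delta\in\Delta$,

$$\Big|\sum_{i\in G}\big(\mathbb I\{O_i=o\}-p_{h(X_i)}(o)\big)\Big|\le n^{2/3},\qquad \Big|\sum_{i\in G}\big(\ell_i(h,\delta(O_i))-L(h(X_i),\delta)\big)\Big|\le n^{2/3}.\tag{6}$$

By Hoeffding's inequality, the true mechanism fails Eq. (6) with probability at most $2|\mathcal G|(|\mathcal O|+|\Delta|)e^{-2n^{1/3}}=o(1)$.

For $u\in[0,1]^n$, write $\ell(h,u)=n^{-1}\sum_i\ell_i(h,u_i)$. Our answers minimize the supremum of $\ell(h,u)$ over plausible $h$. They are arbitrary if no mechanism is plausible.

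**Step 3 (any $r$ plausible mechanisms).** Let $h_1,\ldots,h_r$ be plausible, and take their partition from Lemma 8. The exceptional indices and the groups smaller than $2n^{2/3}/\gamma$ contain $O(n^{2/3})$ indices in total.

For any other group $G$, let $\nu_k$ be the empirical law of $(h_k(X_i))_{i\in G}$. The charged cells have dimension greater than $D$, hence infinite dimension. By the first part of Eq. (6), the record laws differ by at most $\gamma$. These measures thus form a $\gamma$-family.

By Step 1, some $\delta\in\Delta$ makes the average in Eq. (3) at most $R^*+2\varepsilon$. Set $u_i=\delta(O_i)$ on $G$. Summing the second part of Eq. (6) over the boundedly many groups gives

$$\min_u\frac1r\sum_{k=1}^r\ell(h_k,u)\le R^*+2\varepsilon+O(n^{-1/3}).\tag{7}$$

**Step 4 (all plausible mechanisms).** Each $\ell(h,\cdot)$ is continuous and convex on the compact cube. The minimax theorem (Fan, 1953) gives

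$$\min_u\sup_{h\text{ plausible}}\ell(h,u)=\sup_\lambda\min_u\mathbb E_{h\sim\lambda}\ell(h,u),\tag{8}$$

where $\lambda$ ranges over finitely supported laws on plausible mechanisms.

Fix $\lambda$ and draw $h_1,\ldots,h_r$ independently from it. For $O_i\in\mathcal Q$, let $\Phi_i$ and $\widehat\Phi_i$ be the true and empirical distribution functions of $\psi_{h(X_i)}(O_i)$. The map $z\mapsto|u_i-z|$ is 1-Lipschitz, so

$$\mathbb E\sup_{u_i}\Big|\frac1r\sum_k\ell_i(h_k,u_i)-\mathbb E_\lambda\ell_i(h,u_i)\Big|\le\int_0^1\mathbb E|\widehat\Phi_i(z)-\Phi_i(z)|\,dz\le\frac1{2\sqrt r}\le\varepsilon.$$

Average over $i$ and use Eq. (7). The value in Eq. (8) is then at most $R^*+3\varepsilon+O(n^{-1/3})$. This bounds our average error whenever the true mechanism is plausible. Hence $\limsup_nR_n\le R^*+3\varepsilon$ for every $\varepsilon>0$. □

## D PROOF OF THM. 2

There are finitely many pairs $(B,B')$, query sets and choices of alternative actions. All constants below can therefore be taken to depend only on $\mathcal A$, $\mathcal T$ and $\eta$.

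### D.1 UPPER BOUND

**Step 1 (feasibility).** Let $N$ be a sum of independent Bernoulli variables with $\mathbb EN=m$. The Chernoff exponent for either tail at $z$ is $z\log(z/m)-z+m$, which is at least $(\sqrt z-\sqrt m)^2$. Thus
$$\Pr\big(|\sqrt N-\sqrt m|>\sqrt s\big)\le2e^{-s}.$$
With probability at least $1-1/n$, the true regression $\mu$ and the true propensities $\pi_i$ satisfy Eq. (4). The true types allow the observed records almost surely. We work on this event, on which the algorithm finds a solution.

**Step 2 (reduction to one pair).** Apply Lemma 8 to $(\mu,\widehat\mu)$. The lemma holds for all pairs in $\mathcal M$, so it does not matter that $\widehat\mu$ depends on the records. Fix a group $G$, and put $B=\mu(G)$ and $B'=\widehat\mu(G)$. Since $\dim(B,B')>D_j$, this pair has depth at least $j$. Define

$$\xi(t,a)=\sum_{i\in G:\,\mu(X_i)=t}\pi_i(a),\qquad \xi'(t,a)=\sum_{i\in G:\,\widehat\mu(X_i)=t}\widehat\pi_i(a).$$

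These are populations, and $\xi(t)$ and $\xi'(t)$ count indices of type $t$. By Eq. (4),

$$|p_\xi(o)-p_{\xi'}(o)|\le2\sqrt s\,\Big(\sqrt{p_\xi(o)}+\sqrt{p_{\xi'}(o)}\Big).\tag{9}$$

**Step 3 (recursion).** Let $m_l$ be the mass of $\xi$ outside $B_l$ plus the mass of $\xi'$ outside $B'_l$. Put $m_{-1}=2n$.

Hoffman (1952) showed that the distance to the solution set of a fixed, feasible linear system is at most a constant times the violation of its constraints. Apply this to $\mathcal C_l$. The pair $(\xi,\xi')$ can violate only the matching equations, and elements of $\mathcal C_l$ have no mass outside $(B_l,B'_l)$. Therefore
$$m_l\le C\sum_{o\notin U_l}|p_\xi(o)-p_{\xi'}(o)|.$$

For $l\ge1$, no type in $B_{l-1}\cup B'_{l-1}$ allows a record outside $U_l$. Such records thus satisfy $p_\xi(o),p_{\xi'}(o)\le m_{l-1}$. This also holds for $l=0$. Eq. (9) now gives $m_l\le C\sqrt{s\,m_{l-1}}$. By induction,

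$$m_{l-1}\le(C^2s)^{1-2^{-l}}(2n)^{2^{-l}},\qquad l\ge1.\tag{10}$$

**Step 4 (counting errors).** Suppose $O_i\in\mathcal Q$ and the answer at $i\in G$ is wrong. Both $\mu(X_i)$ and $\widehat\mu(X_i)$ allow $O_i$, so they conflict. For finite $l$ with $1\le l\le j$, there is no conflict between $B_{l-1}$ and $B'_{l-1}$. Hence $G$ contains at most $m_{l-1}$ errors.

Use Eq. (10) with $l=j$, or let $l\to\infty$ if $j=\infty$. Add the bounds for all groups, the exceptional indices and the failure event. The expected average error is at most
$$C(s/n)^{1-2^{-j}}+CD_j\log n/n+1/n.$$
Since $s\le C(D_j+1)\log^2n$, this proves (a) when $(D_j+1)\log^2n\le n$. Otherwise (a) is trivial.

### D.2 LOWER BOUND

Part (b) is the case $D=1$ of the next lemma.

**Lemma 9.** *Let $(B,B')$ have finite depth $j$, and let $1\le D\le n$. Suppose there are $D$ sequences of length $n^2$, no two of which share a scene. Suppose $\mathcal M$ realizes every assignment that gives each sequence a pattern in $B^{n^2}\cup (B')^{n^2}$. Then $R_n\ge c(D/n)^{1-2^{-j}}$.*

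*Proof.* **Step 1 (two populations).** For $0\le l\le j$, choose $(\xi_l,\xi'_l)\in\mathcal C_l$ with supports exactly $(B_l,B'_l)$. Such a pair is obtained by adding witnesses for the individual types. The populations $\xi_0$ and $\xi'_0$ have equal mass. This mass is positive, since otherwise every $U_l$, $B_l$ and $B'_l$ would be empty.

For $N\ge1$, put
$$\varepsilon_l=N^{-(1-2^{-l})},\qquad \xi=\sum_{l=0}^j\varepsilon_l\xi_l,\qquad \xi'=\sum_{l=0}^j\varepsilon_l\xi'_l.$$

Let $o\in U_{l+1}\setminus U_l$ with $l\le j$. The terms of index at most $l$ match at $o$. Some type in $B_l\cup B'_l$ allows $o$, so overlap gives $p_{\xi_l}(o)=p_{\xi'_l}(o)>0$. Therefore $p_\xi(o)\ge c\varepsilon_l$ and $|p_\xi(o)-p_{\xi'}(o)|\le C\varepsilon_{l+1}$. Both masses vanish outside $U_{j+1}$. As $\varepsilon_{l+1}^2/\varepsilon_l=1/N$,

$$\big\|\sqrt{p_\xi}-\sqrt{p_{\xi'}}\big\|_2^2\le C/N.\tag{11}$$

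The total masses lie between two positive constants. Normalize both to one. Eq. (11) persists with a new constant, because $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$.

Take $N=C_0n/D$ with $C_0$ large. Squared Hellinger distance is subadditive over products. Thus samples of size at most $4n/D$ from $p_\xi$ and $p_{\xi'}$ have total variation distance at most $1/2$.

By the definition of depth, there are $t\in B_j$ and $t'\in B'_j$ that conflict at some $o\in\mathcal Q$. Type $t$ and record $o$ occur together with probability at least $c\varepsilon_j$ under $\xi$. The same holds for $t'$ and $o$ under $\xi'$.

**Step 2 (a random mechanism).** For each sequence, use an independent fair coin to select $\xi$ or $\xi'$. Draw the types of its entries independently from the selected population. Give each entry the action law of its type in that population. By hypothesis, this extends to a mechanism in $\mathcal H$. Each video chooses one of the $Dn^2$ positions uniformly.

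The positions are distinct with probability at least $1/2$. By Markov's inequality, at most $4n/D$ other videos fall in the query's sequence with probability at least $3/4$. Both events hold with probability at least $1/4$. Condition on such positions.

Records from other sequences are independent of everything in the query's sequence. Given its coin, the other records in that sequence are i.i.d. from $p_\xi$ or $p_{\xi'}$. They are independent of the query's type and record.

Let $u$ be the answer that the estimator would give to the query record $o$. Write $\mathbb E$ and $\mathbb E'$ for expectation under the two values of the coin. The conditional error is at least

$$c\varepsilon_j\big(\mathbb E|u-t(a_o)|+\mathbb E'|u-t'(a_o)|\big)\ge\tfrac12c\varepsilon_j\,|t(a_o)-t'(a_o)|.$$

The inequality holds because the two laws of $u$ share at least half their mass. □

Finally, if $\mathcal M$ has depth $j\ge1$, then $D_j<\infty$, since there are finitely many pairs. If its depth $j$ is finite, some pair of depth $j$ has infinite dimension. The remaining claims of Thm. 2 follow from (a) and (b). □

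## E PROOFS OF THE REMAINING RESULTS

### E.1 PROOF OF PROP. 3

For each conflicting pair, apply Lemma 7 to $\mathcal M$ on the sample, with $B=\{t,t'\}$. The symbol $g_i$ can be computed from the scenes and the labels before position $i$. At that position, discard every type named by one of these procedures. No two remaining types conflict. Answer with any remaining type that allows $O_i$, or arbitrarily if there is none. The answer is correct unless the true type was discarded, which happens at no more than $CD_{\rm lab}\log n$ positions. Placing the query at a random position gives the upper bound.

If a conflicting pair has infinite dimension, assign its two types by independent fair coins along a shattered sequence of length $n^2$. Use uniform positions and uniform actions. With probability at least $1/2$, the query's position is new, and the other videos are independent of its type. Each type produces the conflicting record with probability bounded below. The error is therefore at least $c$. □

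### E.2 PROOF OF COR. 4

Two types conflict exactly when one is inert and the other is active. Let $(B,B')$ have finite depth. If either set meets both $I$ and $F$, then $\dim(B,B')\le D_{\rm lab}$. Otherwise, after a swap, $B\subseteq I$ and $B'\subseteq F$.

In the latter case, $B_0$ and $B'_0$ are nonempty and allow the same records. A single type allows two records, which determine it. Each of $I$ and $F$ allows all four. It follows that $B=I$ and $B'=F$. Hence $D_\infty\le D$, and Thm. 2(a) gives the upper bound.

For the lower bound, use fair coin actions. If a conflicting pair has infinite dimension, the uniform law on it is a twin family with $r=1$ and $W=1/4$. If $\dim(I,F)=\infty$, the uniform laws on $I$ and on $F$ form a twin family with $W=1/2$. Apply Thm. 1. □

### E.3 PROOF OF PROP. 5

Let the actions be $u_0,\ldots,u_j,w_0,\ldots,w_j$, with $\eta=1/(2j+2)$. Identify a deterministic type with the set of actions that produce the outcome. Define

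$$t'_l=\{u_l,w_l\}\ \ (0\le l\le j),\qquad t_0=t'_0,\qquad t_l=\{u_{l-1},u_l,w_l\}\ \ (1\le l\le j).$$

Put $B=\{\emptyset,t_0,\ldots,t_j\}$, $B'=\{\emptyset,t'_0,\ldots,t'_j\}$ and $\mathcal T=B\cup B'$. The only query is $(w_j,1)$, with alternative action $u_{j-1}$. Thus the only conflict is between $t_j$ and $t'_j$.

We show by induction that $B_l=\{\emptyset,t_0,\ldots,t_l\}$ and $B'_l=\{\emptyset,t'_0,\ldots,t'_l\}$ for $l\le j$. At stage $l$, the records $(u_k,1)$ and $(w_k,1)$ lie in $U_l$ exactly when $k<l$. For $k\ge l$, their matching equations are

$$\xi(t_k)+\xi(t_{k+1})=\xi'(t'_k),\qquad \xi(t_k)=\xi'(t'_k),$$

with $\xi(t_{j+1})=0$. They force zero mass on all types of index above $l$.

Conversely, $\emptyset$ and $t_0$ match themselves. For $1\le k\le l$, the types $t_k$ and $t'_k$ differ only at $u_{k-1}$. Both records of that action lie in $U_l$, since $\emptyset$ allows every record with outcome $0$. Equal masses on $t_k$ and $t'_k$ thus belong to $\mathcal C_l$. This completes the induction, so $(B,B')$ has depth $j$.

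Split $\mathcal X$ into $D$ infinite blocks. Let $\mathcal M$ consist of all maps whose values on each block lie entirely in $B$ or entirely in $B'$. A set contained in neither can be shattered on at most one scene per block. This gives $D_{\rm lab}\le D$.

Shrinking the sets of a pair cannot decrease its depth, and neither $B$ nor $B'$ contains a conflict. Every pair of dimension greater than $D$ therefore has depth at least $j$, so $D_j\le D$. Since $\dim(B,B')=\infty$, the class has depth $j$. Lemma 9, with one sequence in each block, gives the lower bound. □

### E.4 PROOF OF PROP. 6

Let $\Theta_0$ be the compact set of permitted inert local laws, and let $\theta^*\notin\Theta_0$ be the effective one. No mechanism uses both kinds. Each member of a twin family is therefore supported in $\Theta_0$ or is the point mass at $\theta^*$. Every tuple of such measures satisfies the shattering condition. A family of a single kind has $W=0$.

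Mixtures over $\Theta_0$ produce exactly the record laws with $\Pr(A=1\mid Y=y)\in[\eta,1-\eta]$ whenever $\Pr(Y=y)>0$. Under $\theta^*$, these probabilities are $q$ and $1-q$. Both kinds can thus occur in one twin family exactly when $q\le1-\eta$.

In that case, let $\lambda$ be the fraction of inert members. Their target at $(a,y)$ is $y$. Minimizing separately at each record gives

$$W=\min(\lambda,1-\lambda)\sum_{a,y}p_{\theta^*}(a,y)\,|y-\psi_{\theta^*}(a,y)|=\min(\lambda,1-\lambda)\,\{q^2+(1-q)^2\}.$$

This is largest at $\lambda=1/2$. Thm. 1 completes the proof. □
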